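# A Sharp Limit on the Administrator's Advantage in Consensus Networks Protected by White Noise

Claude

*Autonomous unpublished manuscript*

Abstract— **Consider a symmetric consensus network that is disturbed by an impulse at one agent. To keep the topology differentially private, all agents add i.i.d. Laplace noise to the states they report. This has been expected to favor an administrator, who needs only the eigenvalues, over an eavesdropper, who needs the whole weight matrix. We determine how large that advantage can be. Suppose some estimator recovers just the sum of the eigenvalues with expected error $\eta$ throughout a neighborhood of the network, and $\eta$ is below an explicit inverse-polynomial threshold. Then nonlinear least squares recovers the whole matrix with expected Frobenius error $O(\Lambda\eta)$. Here $\Lambda=\omega^{-1}\log_2(4\omega\tau)$, where the non-unit eigenvalues lie in $[-1+\omega,\,1-1/\tau]$, with $\tau\ge2$ and $1/\tau\le\omega\le1$. The factor does not depend on the number of agents. For all such $\tau$ and $\omega$, we construct networks that attain it up to an absolute constant when the noise is small.**

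## I. Introduction

The measurements used to monitor a network also reveal how its agents are coupled. Katewa, Chakrabortty and Gupta [1] proposed to protect the topology of a consensus network by having every agent add white Laplace noise to its reports, following the differential privacy (DP) framework of [2]. An administrator uses the reports to estimate the eigenvalues of the state matrix, and an eavesdropper uses the same reports to estimate the matrix itself. Part of the appeal of the mechanism is that the first task looks much easier. It is argued in [1] that the administrator can benefit significantly from this difference, and that an instrumental variable (IV) method would remove the administrator's error altogether.

Counting parameters points the same way. A network of $N$ agents has $N(N-1)/2$ free weights. If each orthonormal coordinate of the matrix were observed with independent noise of equal size, the Frobenius error of the matrix would be about $\sqrt{N/2}$ times the error in its trace. We show that no such growth with $N$ occurs in the model of [1].

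Several lines of work are related to this question. The mechanism was extended to general linear networks in [3]. Topology protection through noisy inputs and through feedback is studied in [4] and [5]. In system identification, Cramér–Rao bounds for damped modes are computed in [6], and [7] relates Fisher information to Stein equations for scalar time series. Lower bounds for learning a state matrix under process noise are given in [8], [9]. The closest result is that of Sun, Li and Mo [10]. They prove that unbiased pole estimation becomes superpolynomially hard as the system order grows relative to the product of the numbers of inputs and outputs. That ratio is at most one here, since every state is measured. We know of no earlier result that bounds the topology error of a given network by its optimal eigenvalue error, or that finds the largest ratio between the two.

We make three contributions.

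1. For every network in the model of [1] and every noise level, we bound the administrator's local minimax error from below. The bound holds for an infinite record, so no IV method can remove the error after an impulse.
2. Once this error is below an inverse-polynomial threshold, the eavesdropper's error exceeds it by a factor of at most $O(\Lambda)$. With $\tau$ the time constant of the network, $\Lambda$ is of order $\tau$ in general, and of order $\log\tau$ when no eigenvalue is negative.
3. We construct networks that attain the order $\Lambda$ at small noise.

We also prove a weaker bound, with a factor again independent of $N$, for arbitrary known inputs when all weights are positive.

The proofs borrow the displacement rank argument for eigenvalue decay [11], [12], rational orthonormal bases [13], the testing methods of Le Cam and Assouad [14], and Soules' construction of nonnegative matrices [15]. We combine them with an exact formula for the Fisher information and with a perturbation, analyzed through Hardy's inequality, that changes the trace while barely changing the outputs.

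## II. Problem Formulation

In this section we recall the model of [1] and define the errors of the two parties.

### A. Mathematical Notation

$\|\cdot\|$ is the Euclidean norm of a vector, the $\ell_2$ norm of a sequence, or the induced norm of an operator. $\|\cdot\|_F$ is the Frobenius norm. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

Let $N\ge2$ and $n=N-1$. Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, $\bar P=\mathbf 1\mathbf 1^T/N$, and $\mathcal H=\mathbf 1^\perp$. Let $\mathcal S$ be the space of symmetric matrices that annihilate $\mathbf 1$, with the Frobenius inner product. Its elements are treated as operators on $\mathcal H$, and their inverses and eigenvalues are taken there.

### B. Consensus Algorithm and Privacy Mechanism

After an impulse at agent 1, the state obeys $x(k+1)=Px(k)$ with $x(1)=e_1$. Fix $\rho\in[1/2,1)$ and put $\tau=1/(1-\rho)$.

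*Assumptions A1:*

(i) $P$ is symmetric and stochastic, with a positive diagonal.

(ii) $A=P-\bar P$ satisfies $\|A\|\le\rho$.

These are the assumptions of [1], with $\rho$ in the role of $\rho_{max}$. Let $\mathcal P$ be the set of such topologies. For $\omega\in[1/\tau,1]$, let $\mathcal P_\omega\subseteq\mathcal P$ consist of those whose eigenvalues are all at least $-1+\omega$. Thus $\mathcal P_{1/\tau}=\mathcal P$, and $\mathcal P_1$ contains every $P\in\mathcal P$ with all $p_{ii}\ge1/2$. Define
$$\Lambda=\omega^{-1}\log_2(4\omega\tau). \tag{1}$$

Put $b=e_1-\mathbf 1/N$ and $z_A(k)=A^{k-1}b$. The agents report
$$\tilde y(k)=\mathbf 1/N+z_A(k)+\nu(k),\qquad k\ge1, \tag{2}$$
where all entries of the vectors $\nu(k)$ are independent Laplace variables of scale $c$, and so have variance $2c^2$. By [1], the choice $c=2(N-1)\tau^2\beta/\epsilon$ gives $\epsilon$-DP for topologies within spectral distance $\beta$. Our lower bounds hold for every $c>0$, so they also cover any sharper calibration.

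### C. Topology Identification

The eavesdropper applies nonlinear least squares (NLS) to the first $T=\lceil5N\tau\rceil$ reports. Its estimate is $\hat P=\bar P+\hat A$, where $\hat A$ is a measurable choice of global minimizer of
$$\sum_{k=1}^T\|\tilde y(k)-\mathbf 1/N-z_{A'}(k)\|^2\quad\text{over } A'\in\mathcal S,\ \|A'\|\le\frac{1+\rho}2 . \tag{3}$$
As in [1], its error is $E_{\rm top}(P)=\mathbb E_P\|\hat P-P\|_F$.

### D. Eigenvalue Identification

The administrator may use any estimator and the entire infinite record. We ask it to estimate only one number.

*Definition 2.1:* For $0<r\le1$, let $\mathcal B_r(P)=\{Q\in\mathcal P:\|Q-P\|\le r\}$. The administrator's error is
$$E_{\rm eig}(P,r)=\inf_{\hat a}\ \sup_{Q\in\mathcal B_r(P)}\mathbb E_Q|\hat a-\operatorname{tr}Q| .$$

*Remark 2.2:* The trace is the sum of the eigenvalues. Up to sign, it is also the coefficient $a_1$ of the characteristic polynomial. Hence $E_{\rm eig}$ bounds from below the worst-case expectation of both the total eigenvalue error $\sum_i|\hat\lambda_i-\lambda_i|$ and the Euclidean error in the coefficient vector estimated in [1]. The supremum excludes estimators that simply guess $P$. For $r=\beta$, it ranges over the topologies adjacent to $P$.

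*Problem Objective:* Find the largest possible order of $E_{\rm top}/E_{\rm eig}$ when the administrator's estimate is accurate.

## III. Limits of the Privacy Mechanism

In this section we bound both errors through one quantity. Define
$$W=\sum_{k\ge0}A^kbb^TA^k,\qquad D=I-A^2,\qquad V=\operatorname{tr}(D^2W^{-1}),$$
with $V=\infty$ if the Gramian $W$ is singular. Note that $W-AWA=bb^T$ and $D\succeq I/\tau$. We write $\lambda_i,v_i$, $1\le i\le n$, for the eigenvalues and orthonormal eigenvectors of $A$.

### A. Information in the Outputs

*Lemma 3.1:* Suppose the noiseless output sequences of $Q$ and $Q'$ are within $\ell_2$ distance $c$. Then for every estimator $\hat a$ and all real $a,a'$,
$$\mathbb E_Q|\hat a-a|+\mathbb E_{Q'}|\hat a-a'|\ge|a-a'|/2 .$$

*Proof:* Shifting a Laplace law by $u$ gives Kullback–Leibler divergence $e^{-|u|/c}-1+|u|/c\le u^2/(2c^2)$. The divergence between the two records is therefore at most $1/2$. By Pinsker's inequality, the minimum of their two laws has mass at least $1/2$. Integrate $|\hat a-a|+|\hat a-a'|\ge|a-a'|$ against this minimum. ■

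Consider sequences in $\mathcal H$ over a finite or infinite horizon $T$, with matrices acting term by term. Let $R_Af$ be the solution $g$ of $g(k+1)=Ag(k)+f(k)$, $g(1)=0$. For $\|A\|<1$, the convolution formula and the recursion give
$$\frac14\sum_{k<T}\|f(k)\|^2\le\|R_Af\|^2\le\frac1{(1-\|A\|)^2}\sum_{k<T}\|f(k)\|^2. \tag{4}$$
Subtracting recursions gives
$$z_{A+H}-z_A=R_{A+H}Hz_A=R_AHz_{A+H},\qquad R_{A+H}-R_A=R_{A+H}HR_A. \tag{5}$$
So the derivative of $A\mapsto z_A$ is $J_AH=R_AHz_A$, and
$$z_{A+H}-z_A=(I+R_{A+H}H)\,J_AH. \tag{6}$$
Let $\mathcal I(H)=\|J_AH\|^2$ for the infinite horizon. The quadratic form $c^{-2}\mathcal I$ is the Fisher information of the record.

*Lemma 3.2:* Write $H\in\mathcal S$ uniquely as $H=X-AXA$ with $X\in\mathcal S$. Then
$$\mathcal I(H)=\operatorname{tr}(XWX)+\|AD^{-1/2}Xb\|^2. \tag{7}$$

*Proof:* Put $g=J_AH$, $f=Xz_A$ and $h=g+Af$. Then
$$h(k+1)=Ag(k)+Hz_A(k)+AXAz_A(k)=Ag(k)+f(k).$$
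Since $A$ commutes with $D$, the cross terms cancel in the following difference:
$$\|D^{-1/2}h(k)\|^2-\|D^{-1/2}h(k+1)\|^2=\|g(k)\|^2-\|f(k)\|^2 .$$
Sum over $k\ge1$, using $h(1)=AXb$ and $h(k)\to0$. ■

If $W\succ0$, then (7) and the Cauchy–Schwarz inequality give, for unit vectors $x,x'\in\mathcal H$,
$$(x^TXx')^2\le(x^TW^{-1}x)\,\|W^{1/2}Xx'\|^2\le(x^TW^{-1}x)\,\mathcal I(H). \tag{8}$$

### B. Eigenvalue Estimation Error

The next lemma gives a perturbation that changes the trace but is hard to detect.

*Lemma 3.3:* There is $H\in\mathcal S$ with $\operatorname{tr}H=1$, $\|H\|\le\tau$ and $\mathcal I(H)\le10/V$.

*Proof:* If $W$ is singular, take $H=uu^T$ for a unit vector $u\in\ker W$. Then $Hz_A=0$, so $\mathcal I(H)=0$. Otherwise, put $\Gamma=DW+WD$. We have
$$\Gamma=W-A^2WA^2+DWD=bb^T+Abb^TA+DWD\succeq bb^T .$$
Define $X_j=\int_0^\infty t^je^{-tW}\Gamma e^{-tW}dt\succeq0$. Work in an eigenbasis of $W$, with eigenvalues $w_i$. There $\Gamma_{il}=(w_i+w_l)D_{il}$ and $(X_j)_{il}=j!\,D_{il}/(w_i+w_l)^j$. Set
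$$v=\operatorname{tr}(DX_1)=\sum_{i,l}\frac{D_{il}^2}{w_i+w_l}.$$
The entry formulas give $X_0=D$, $\operatorname{tr}(X_1WX_1)=v/2$ and $\operatorname{tr}(\Gamma X_2)=2v$.

The block matrix $\begin{bmatrix}X_0&X_1\\X_1&X_2\end{bmatrix}$ is an integral of positive semidefinite matrices. Its Schur complement gives $X_1D^{-1}X_1\preceq X_2$, and hence
$$\|AD^{-1/2}X_1b\|^2\le b^TX_2b\le\operatorname{tr}(\Gamma X_2)=2v.$$
Take $H=(X_1-AX_1A)/v$. Then $\operatorname{tr}H=1$, and (7) gives $\mathcal I(H)\le5/(2v)$. Since $X_1$ and $AX_1A$ are positive semidefinite, $v\|H\|\le\|X_1\|\le\operatorname{tr}X_1\le\tau v$.

It remains to prove $V\le4v$. For $\Phi(t)=\Gamma^{1/2}W^{-1}e^{-tW}\Gamma^{1/2}$,
$$\int_0^\infty\|\Phi\|_F^2\,dt=\sum_{i,l}\frac{\Gamma_{il}^2}{w_iw_l(w_i+w_l)}=2V,\qquad
\int_0^\infty t^2\|\Phi'\|_F^2\,dt=\sum_{i,l}\frac{2\Gamma_{il}^2}{(w_i+w_l)^3}=2v .$$
Integration by parts gives $\int\|\Phi\|_F^2=-2\int t\langle\Phi,\Phi'\rangle$. The Cauchy–Schwarz inequality then yields Hardy's inequality $\int\|\Phi\|_F^2\le4\int t^2\|\Phi'\|_F^2$, which is the required bound. ■

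*Theorem 3.4:* For every $P\in\mathcal P$, $c>0$ and $0<r\le1$,
$$E_{\rm eig}(P,r)\ge\frac1{16}\min\Big\{c\sqrt V,\ \frac r{N\tau^2}\Big\}.$$

*Proof:* As $P$ may have zero entries, we first move it into the interior of $\mathcal P$. Let $\theta=r/2$ and $P'=(1-\theta)P+\theta\bar P$. Its entries are at least $\theta/N$, and $A'=(1-\theta)A$. The corresponding matrices satisfy $W'\preceq W$ and $D'^2\succeq D^2$, so $V'\ge V$.

Take $H$ from Lemma 3.3 applied to $A'$, and put
$$Q=P'+tH,\qquad t=\tfrac14\min\{c\sqrt V,\ r/(N\tau^2)\}.$$
Then $\|tH\|\le\theta/(2N\tau)$, which is less than both $\theta/N$ and $\theta\rho$. Hence $Q\in\mathcal P$, and both $P'$ and $Q$ lie in $\mathcal B_r(P)$. By (6), the distance between their outputs is at most
$$(1+\tau\|tH\|)\,t\sqrt{10/V}\le\frac98\cdot\frac{\sqrt{10}}4\,c<c .$$
Their traces differ by $t$, so Lemma 3.1 gives $E_{\rm eig}\ge t/4$. ■

*Remark 3.5:* The laws of the infinite records of $P'$ and $Q$ overlap, so no eigenvalue estimator is consistent at both. The vanishing error anticipated for the IV method in [1, Remark 2.4] is therefore unattainable with the impulse input assumed there.

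### C. Topology Estimation Error

We start with a simple form of the known decay bound for matrices of low displacement rank [11], [12]. Let $\mu_a(\cdot)$ denote eigenvalues in decreasing order.

*Lemma 3.6:* Let $A$ be symmetric, with eigenvalues $\tanh\sigma_i$, where all $\sigma_i$ lie in an interval of integer length $q\ge1$. If $M\succeq0$ and $\operatorname{rank}(M-AMA)\le p$, then $\mu_{a+pq}(M)\le\mu_a(M)/4$.

*Proof:* For $|\alpha|<1$ and $F_\alpha=(A-\alpha I)(I-\alpha A)^{-1}$, expansion shows that
$$M-F_\alpha MF_\alpha=(1-\alpha^2)(I-\alpha A)^{-1}(M-AMA)(I-\alpha A)^{-1}.$$
Split the interval into $q$ unit intervals. Let $F$ be the product of the $F_\alpha$ as $\operatorname{artanh}\alpha$ runs over their midpoints. By telescoping, $M-FMF$ has rank at most $pq$. The eigenvalues of $F_\alpha$ are $\tanh(\sigma_i-\operatorname{artanh}\alpha)$, so $\|F\|\le\tanh(1/2)<1/2$. Weyl's inequality gives $\mu_{a+pq}(M)\le\mu_a(FMF)\le\mu_a(M)/4$. ■

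When $W\succ0$, the form $\mathcal I$ is a positive definite operator on $\mathcal S$. Put $U=\operatorname{tr}\mathcal I^{-1}$. Then $c^2U$ is the Cramér–Rao bound on the total variance of all $N(N-1)/2$ coordinates of the topology.

*Lemma 3.7:* If $P\in\mathcal P_\omega$ and $W\succ0$, then $\sqrt U\le30\Lambda\sqrt V$.

*Proof:* Let $M=W^{-1}$ and $Z=W^{-1/2}AW^{1/2}$. The matrix $I-ZZ^T=W^{-1/2}bb^TW^{-1/2}$ has rank one. So does $I-Z^TZ=W^{1/2}(M-AMA)W^{1/2}$, which has the same eigenvalues. Thus $M-AMA$ has rank one.

Divide the eigenvalues of $A$ into groups $g=(\pm,j)$, according to their sign and the integer $j\ge0$ with $2^{-j-1}<1-|\lambda|\le2^{-j}$. Zero counts as positive. Negative groups have $j\le j_0=\lfloor\log_2(1/\omega)\rfloor$, and positive groups have $j\le j_1=\lfloor\log_2\tau\rfloor$. Put $L=\log_2(4\omega\tau)$, so that $L\ge2$ and $L\ge j_1-j_0+1$.

Let $M_g$ be the compression of $M$ to the span of the eigenvectors in group $g$. Denote its eigenvalues by $\mu_{g,0}\ge\mu_{g,1}\ge\cdots$. On this span $D\succeq2^{-j-1}I$, so
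$$\sum_g4^{-j-1}\operatorname{tr}M_g\le V. \tag{9}$$
Within a group, $\operatorname{artanh}\lambda$ varies by at most $\frac12\ln3<1$. The span is invariant under $A$, so Lemma 3.6 applies to $M_g$ with $p=q=1$. Together with (9), it gives
$$\sqrt{\mu_{g,a}}\le2^{j+1-a}\sqrt V. \tag{10}$$

Let $H$ be a centered Gaussian element of $\mathcal S$ with covariance $\mathcal I^{-1}$, and write $H=X-AXA$. Then $U=\mathbb E\|H\|_F^2$. Set $k_g=2^{-j}$ for positive groups and $k_g=2$ for negative groups, so that $1-\lambda\le k_g$ in group $g$. Let $K$ act as $k_gI$ on the span of group $g$. In the eigenbasis of $A$ we have $H_{il}=(1-\lambda_i\lambda_l)X_{il}$, and
$$0<1-\lambda_i\lambda_l\le(1-\lambda_i)+(1-\lambda_l).$$
Hence $\|H\|_F\le\|KX+XK\|_F\le2\|KX\|_F$.

Now expand $KX$ in the orthonormal basis formed by the eigenvectors of all the $M_g$, indexed by $\alpha=(g,a)$. The variance of a linear functional of $H$ is its largest square on $\{\mathcal I\le1\}$. So (8) and the symmetry of $X$ give
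$$U\le4\sum_{\alpha,\alpha'}k_\alpha^2\min\{\mu_\alpha,\mu_{\alpha'}\}, \tag{11}$$
where $k_\alpha=k_g$.

Call $(g,a)$ exceptional if $a<j-j_0$. There are at most $L^2/2$ exceptional indices. Using $k_g\le4\cdot2^{-j-1}/\omega$ with (9), and then (10), we obtain
$$\begin{aligned}
\sum_\alpha k_\alpha^2\mu_\alpha&\le16V/\omega^2,\\
\sum_\alpha k_\alpha^2\sqrt{\mu_\alpha}&\le\Big(\sum_{j\ge0}4^{-j}2^{j+2}+4\sum_{j=0}^{j_0}2^{j+2}\Big)\sqrt V\le40\sqrt V/\omega,\\
\sum_{\alpha\text{ not exceptional}}\sqrt{\mu_\alpha}&\le\Big(2\sum_{j=0}^{j_0}2^{j+2}+(j_1-j_0)2^{j_0+2}\Big)\sqrt V\le10L\sqrt V/\omega .
\end{aligned}$$
In (11), bound the minimum by $\mu_\alpha$ if $\alpha'$ is exceptional, and by $\sqrt{\mu_\alpha\mu_{\alpha'}}$ otherwise. This gives $U\le4(8L^2+400L)V/\omega^2\le832\Lambda^2V$. ■

The next two lemmas turn this information bound into a guarantee for (3). For a finite horizon $T$, write $J=J_A$ and $G=\sum_{k<T}z_A(k)z_A(k)^T$. Let $s^2$ be the smallest eigenvalue of $G$.

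*Lemma 3.8:* If $T\ge5N\tau$, then $G\succeq W/2$ and $\|JH\|^2\ge\mathcal I(H)/2$ for all $H\in\mathcal S$.

*Proof:* Let $(f_k)_{k\ge1}$ be one of the infinite scalar sequences $u^Tz_A(k)$ or $v_i^T(J_AH)(k)$. It suffices to show that the terms with $k\ge T$ carry at most half of $\sum_kf_k^2$.

The function $f(w)=\sum_kf_kw^{k-1}$ equals a polynomial of degree less than $N$ divided by $\prod_{l=1}^N(1-\alpha_lw)$, with all $\alpha_l\in[-\rho,\rho]$. For the mean-square norm on the unit circle, this space of rational functions has the orthonormal Takenaka–Malmquist basis [13]
$$\phi_j(w)=\frac{\sqrt{1-\alpha_j^2}}{1-\alpha_jw}\prod_{l<j}\frac{w-\alpha_l}{1-\alpha_lw},\qquad1\le j\le N.$$
Consider the circle $|w|=\varrho=1+1/(2\tau)$. There each factor in the product has modulus at most $(\varrho-|\alpha_l|)/(1-\varrho|\alpha_l|)\le3$. The leading factor has mean square $(1-\alpha_j^2)/(1-\varrho^2\alpha_j^2)\le2$. By the Cauchy–Schwarz inequality,
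$$\sum_k\varrho^{2(k-1)}f_k^2\le\Big(\sum_{j=1}^N2\cdot9^{j-1}\Big)\sum_kf_k^2\le\frac{9^N}4\sum_kf_k^2 .$$
Since $\varrho^{2\tau}\ge2$ and $T-1\ge4N\tau$, we have $\varrho^{2(T-1)}\ge16^N$. The claim follows. ■

*Lemma 3.9:* Let $T$ be finite and $s>0$. Let $\xi$ be the projection on $\mathcal H$ of the first $T$ noise vectors. Put $\hat H=\hat A-A$ and $H_0=(J^*J)^{-1}J^*\xi$. Then
$$\|\hat H\|_F\le4\|\xi\|/s,\qquad\|\hat H-H_0\|_F\le48\tau\|\xi\|^2/s^2. \tag{12}$$
Consequently,
$$E_{\rm top}(P)\le c\sqrt{2\operatorname{tr}(J^*J)^{-1}}+96\tau NTc^2/s^2. \tag{13}$$

*Proof:* Put $e=z_{\hat A}-z_A$. Optimality gives $\|\xi-e\|\le\|\xi\|$, so $\|e\|\le2\|\xi\|$. By (4) and (5), $\|\hat H\|_F\le2\|e\|/s$, which proves the first bound. Also by (4), $\|F\|_F\le2\|JF\|/s$ for every $F\in\mathcal S$. In particular $\|H_0\|_F\le2\|\xi\|/s$.

Let $F=H_0-\hat H$. If the constraint in (3) is active, then $\|\hat H\|\ge1/(2\tau)$, so $1\le8\tau\|\xi\|/s$. In that case $\|F\|_F\le6\|\xi\|/s\le48\tau\|\xi\|^2/s^2$.

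Otherwise, $\langle J_{\hat A}F,\xi-e\rangle=0$. From (5) and $\|R_{\hat A}\|\le2\tau$,
$$\begin{aligned}
\|J_{\hat A}F-JF\|&=\|R_{\hat A}Fe+R_{\hat A}\hat HJF\|\le16\tau\|\xi\|\,\|JF\|/s,\\
\|e-J\hat H\|&=\|R_A\hat He\|\le8\tau\|\xi\|^2/s .
\end{aligned}$$
Since $JH_0$ is the projection of $\xi$ on the range of $J$,
$$\|JF\|^2=\langle JF-J_{\hat A}F,\ \xi-e\rangle+\langle JF,\ e-J\hat H\rangle\le24\tau\|\xi\|^2\|JF\|/s .$$
This proves (12). Finally, $\xi$ has covariance $2c^2I$ and $\mathbb E\|\xi\|^2\le2NTc^2$, which gives (13). ■

### D. Characterizing the Administrator's Advantage

We can now state the main result.

*Theorem 3.10:* For every $N\ge2$, $P\in\mathcal P_\omega$, $c>0$ and $0<r\le1$,
$$E_{\rm eig}(P,r)\ \ge\ \min\Big\{\frac{E_{\rm top}(P)}{10^3\,\Lambda},\ \frac r{10^4N^2\tau^4}\Big\}. \tag{14}$$

*Proof:* Put $\eta=E_{\rm eig}(P,r)$, and suppose that $\eta<r/(10^4N^2\tau^4)$. Theorem 3.4 then forces $W\succ0$ and $c\sqrt V\le16\eta$. Lemma 3.8 gives $\operatorname{tr}(J^*J)^{-1}\le2U$ and $s^{-2}\le2\|W^{-1}\|\le2\tau^2V$. Using (13), Lemma 3.7 and $T\le6N\tau$,
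$$E_{\rm top}(P)\le60\Lambda c\sqrt V+1152N^2\tau^4c^2V\le960\Lambda\eta+30\eta\le10^3\Lambda\eta .\qquad\blacksquare$$

*Remark 3.11:*

- The theorem covers sparse networks and needs no controllability assumption. The constants have not been optimized.
- The number of agents enters only through the threshold. At each noise level, either the administrator misses that threshold or the eavesdropper is within a factor $O(\Lambda)$ of the administrator. Meeting the threshold in a large network requires very small noise: for fixed $\tau$, Lemma 3.6 applied to $W$ shows that $V$ grows exponentially with $N$.
- The result concerns the whole spectrum, in the sense of Remark 2.2. It does not say that one dominant eigenvalue is hard to estimate.
- The comparison is statistical. We make no claim about the cost of solving (3).

IV methods are normally used with persistent excitation, so we also consider general inputs.

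*Theorem 3.12:* Let $x(k+1)=Px(k)+Bd(k)$ with $x(0)=0$, where $B\in\mathbb R^{N\times m}$ and the deterministic input $d$ are known. Let both parties use the first $T$ reports, for any finite $T\ge2$, with (3) fitted to this model. Suppose $P\in\mathcal P$ has all entries greater than $r$, and $\|A\|\le\rho-r$. Then
$$E_{\rm eig}(P,r)\gtrsim\min\Big\{\frac{E_{\rm top}(P)}{\tau\sqrt{m\ln(2\tau)}},\ \frac r{NT\tau^3}\Big\}.$$

*Proof:* The component of the state along $\mathbf 1$ does not depend on $P$. Let $z_A$ now denote its component in $\mathcal H$. Relations (4)–(6) and Lemma 3.9 hold with the same proofs.

If $G$ is singular, take a unit vector $u\in\ker G$. Then $P$ and $P+ruu^T$ have the same outputs, and Lemma 3.1 gives $E_{\rm eig}\ge r/4$. Otherwise, let $V_G=\operatorname{tr}G^{-1}$, $H=G^{-1}/V_G$ and $t=\min\{r,c\sqrt{V_G}/\tau\}$. Then $P+tH\in\mathcal B_r(P)$. By (4) and (5), its outputs are within $\tau t/\sqrt{V_G}\le c$ of those of $P$. Hence $E_{\rm eig}\ge t/4$.

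Let $B_0=(I-\bar P)B$. Summing the outer products of the recursion gives
$$G-AGA=B_0Y^T+YB_0^T-z_A(T)z_A(T)^T,\qquad Y=\sum_{k=0}^{T-1}\big(Az_A(k)+\tfrac12B_0d(k)\big)d(k)^T .$$
Apply Lemma 3.6 to $G$ with $p=2m+1$ and $q=\lceil\ln(2\tau)\rceil$. It follows that the decreasing eigenvalues $\mu_a$ of $G^{-1}$ satisfy $\mu_{a+pq}\le\mu_a/4$. The form $\operatorname{tr}(FGF)$ on $\mathcal S$ has eigenvalues $(\mu_a^{-1}+\mu_{a'}^{-1})/2$ for $a\le a'$. So (4) gives
$$\operatorname{tr}(J^*J)^{-1}\le8\sum_{a\le a'}\mu_{a'}\le11pq\,V_G .$$
If $\eta=E_{\rm eig}<r/(4NT\tau^3)$, then $c\sqrt{V_G}\le4\tau\eta$. Since $s^{-2}\le V_G$, (13) yields
$$E_{\rm top}\lesssim\tau\sqrt{pq}\,\eta+NT\tau^3\eta^2\lesssim\tau\sqrt{pq}\,\eta.\qquad\blacksquare$$

We do not claim that the factor in Theorem 3.12 is optimal.

## IV. Extremal Networks

We return to the impulse input and show that the order of $\Lambda$ in (14) cannot be improved. For this purpose we reverse the privileges of the two parties. The administrator must estimate every eigenvalue, and does so from the NLS estimate $\hat P$. The eavesdropper may use any estimator $\check P$ and the infinite record.

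### A. Errors at Small Noise

For $W\succ0$, write $b_i=v_i^Tb$ and $W_{il}=v_i^TWv_l=b_ib_l/(1-\lambda_i\lambda_l)$. Cauchy's determinant formula shows that the $\lambda_i$ are distinct and that
$$\Sigma:=\sum_i(1-\lambda_i^2)\sqrt{(W^{-1})_{ii}}=\sum_i\frac{1-\lambda_i^2}{\delta_i\sqrt{W_{ii}}},\qquad\delta_i=\prod_{l\ne i}\frac{|\lambda_i-\lambda_l|}{1-\lambda_i\lambda_l}. \tag{15}$$

*Lemma 4.1:* Let $P\in\mathcal P$ have positive entries, with $\|A\|<\rho$ and $W\succ0$. Let $H_1,\dots,H_m\in\mathcal S$ be orthonormal, with $\mathcal I(H_j)\le I_0$. For all small enough $r$, and then all small enough $c$,
$$\sup_{Q\in\mathcal B_{2r}(P)}\mathbb E_Q\sum_i|\lambda_i(\hat P)-\lambda_i(Q)|\le3c\Sigma,\qquad
\inf_{\check P}\sup_{Q\in\mathcal B_r(P)}\mathbb E_Q\|\check P-Q\|_F\ge\frac c6\sqrt{\frac m{I_0}},$$
where eigenvalues are matched in sorted order.

*Proof:* The eigenvalues are simple, so the error in the $i$th one is $v_i^T\hat Hv_i+O(\|\hat H\|^2)$. By (12), this equals $v_i^TH_0v_i$ up to a term of expected size $O(c^2)$. By (8) and Lemma 3.8, every $H\in\mathcal S$ satisfies
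$$(v_i^THv_i)^2\le2(1-\lambda_i^2)^2(W^{-1})_{ii}\|JH\|^2.$$
Thus $v_i^TH_0v_i$ is centered, with standard deviation at most $2c(1-\lambda_i^2)\sqrt{(W^{-1})_{ii}}$. The total expected error at $P$ is therefore at most $2c\Sigma+O(c^2)$. The remainder is uniform over a small ball of topologies, and $\Sigma$ is continuous there. This proves the first bound.

For the second, let $t=c/(3\sqrt{I_0})$ and consider the $2^m$ matrices $Q=P+t\sum_j\pm H_j$. For small $c$ they lie in $\mathcal B_r(P)$. By (6), changing one sign moves the outputs by at most $2t\sqrt{I_0}+O(t^2)\le c$. By Lemma 3.1, the average of $\mathbb E_Q|\langle\check P-Q,H_j\rangle|$ over all signs is at least $t/2$ for each $j$. Now use $\|\check P-Q\|_F\ge m^{-1/2}\sum_j|\langle\check P-Q,H_j\rangle|$. ■

### B. Networks That Attain the Bound

*Theorem 4.2:* For every $\tau\ge2$ and $\omega\in[1/\tau,1]$, there are a network $P$ with $N\lesssim\log^2(4\omega\tau)$ agents and a radius $r>0$ such that $\mathcal B_{2r}(P)\subseteq\mathcal P_\omega$ and, for all small enough $c$,
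$$\inf_{\check P}\sup_{Q\in\mathcal B_r(P)}\mathbb E_Q\|\check P-Q\|_F\ \gtrsim\ \Lambda\sup_{Q\in\mathcal B_{2r}(P)}\mathbb E_Q\sum_i|\lambda_i(\hat P)-\lambda_i(Q)| .$$

*Proof:* It suffices to satisfy the hypotheses of Lemma 4.1 with all $\lambda_i>-1+\omega$ and
$$\frac{\sqrt m}{\Sigma\sqrt{I_0}}\gtrsim\Lambda. \tag{16}$$
Put $\sigma_0=\operatorname{artanh}(1-\omega)$ and $S=\operatorname{artanh}\rho-\sigma_0-1$. Then $e^{-2\sigma_0}\asymp\omega$ and $S=\frac12\ln(\omega\tau)+O(1)$. Let $S_*$ be a large absolute constant.

*Case 1: $S<S_*$.* Here $\Lambda\asymp1/\omega$. If $\omega>1/4$, take $N=2$, $\lambda_1=1/4$ and $m=1$. Both sides of (16) are then of order one.

If $\omega\le1/4$, take $N=3$ and $P=\alpha\Pi+(1-\alpha)\bar P$, where $\alpha=1-2\omega$ and the permutation matrix $\Pi$ exchanges agents 1 and 2. The eigenvalues of $A$ are $-\alpha$ and $\alpha$, with $b_1^2=1/2$ and $b_2^2=1/6$. We have $\delta_i\ge4/5$ and $1-\alpha^2\asymp\omega$, so $\Sigma\lesssim\omega^{3/2}$. For $H_1=(v_1v_2^T+v_2v_1^T)/\sqrt2$, the matrix $X$ in (7) is $H_1/(1+\alpha^2)$. Hence $\mathcal I(H_1)\lesssim1/\omega$, and (16) holds with $m=1$.

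*Case 2: $S\ge S_*$.* We use two modes that dominate the eigenvalue error, and about $S^2$ slower modes whose couplings to these two are hard to estimate. Set $m=\lfloor S^2/10\rfloor$, $n=m+3$ and $h=S/(2m)$. Choose $\lambda_i=\tanh\sigma_i$, where
$$\sigma_1=1-\sigma_0,\qquad\sigma_2=2-\sigma_0,\qquad\sigma_{3+l}=\sigma_0+S/2+lh\quad(0\le l\le m).$$
These eigenvalues lie in $(-1+\omega,\rho)$, and $|\lambda_1|,|\lambda_2|<\lambda_3<\dots<\lambda_n$.

We first realize this spectrum with positive weights, in the manner of [15]. Start with the agents as singletons. Merge $\{2,3\}$, then $\{4,5\}$, and continue to merge two blocks at a time, leaving agent 1 alone until the last step. Let $\Pi_1=I,\dots,\Pi_N=\bar P$ be the matrices that average over the blocks of the successive partitions. Then $\Pi_i-\Pi_{i+1}=u_iu_i^T$ for an orthonormal basis $u_1,\dots,u_n$ of $\mathcal H$, with $u_n=b/\|b\|$. The matrix $P_0=\bar P+\sum_i\lambda_iu_iu_i^T$ equals
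$$\big[\lambda_1u_1u_1^T+\lambda_2u_2u_2^T+\lambda_3\Pi_3\big]+\sum_{i=4}^n(\lambda_i-\lambda_{i-1})\Pi_i+(1-\lambda_n)\bar P .$$
The bracket is entrywise nonnegative because $|\lambda_1|,|\lambda_2|<\lambda_3$. So $P_0$ has positive entries.

Next we set how strongly the impulse excites each mode. For small $\zeta>0$, let
$$b'=\zeta\sum_{i<n}\sqrt{1-\lambda_i^2}\,u_i+\kappa u_n,$$
where $\kappa>0$ makes $\|b'\|=\|b\|$. Let $\Omega$ be the rotation in the plane of $b'$ and $b$ that takes $b'$ to $b$. It fixes $\mathbf 1$ and tends to $I$ as $\zeta\to0$. For small $\zeta$, therefore, $P=\Omega P_0\Omega^T$ is symmetric and stochastic with positive entries. Its eigenvectors $v_i=\Omega u_i$ satisfy $b_i=u_i^Tb'$. Thus $W_{ii}=\zeta^2$ for $i<n$, and $W_{nn}\ge\zeta^2$. The $\lambda_i$ are distinct and the $b_i$ are nonzero, so $W\succ0$.

We now bound $\Sigma$, using $\delta_i=\prod_{l\ne i}\tanh|\sigma_i-\sigma_l|$. For $i=1,2$,
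$$1-\lambda_i^2\lesssim\omega,\qquad\delta_i\ge\tanh(1)\tanh^{m+1}(S/2-2)\gtrsim1 .$$
For $i\ge3$ we have $1-\lambda_i^2\lesssim\omega e^{-S}$. The function $-\ln\tanh x$ is decreasing, with integral $\pi^2/8$ over $(0,\infty)$. Hence
$$\delta_i\ge\tanh^2(1)\prod_{l\ge1}\tanh^2(lh)\ge\tanh^2(1)\,e^{-\pi^2/(4h)}\ge\tanh^2(1)\,e^{-S/2}.$$
By (15), $\Sigma\lesssim(\omega/\zeta)(1+S^2e^{-S/2})\lesssim\omega/\zeta$.

Finally, choose a unit vector $g\in\operatorname{span}(v_1,v_2)$ orthogonal to $b$. For the $m$ indices $3\le i<n$, put
$$X_i=gv_i^T+v_ig^T,\qquad F_i=X_i-AX_iA=g_iv_i^T+v_ig_i^T,\qquad g_i=(I-\lambda_iA)g .$$
Each $g_i$ lies in $\operatorname{span}(v_1,v_2)$ and has norm at least $1-\tanh2$. So the $F_i$ are orthogonal and $\|F_i\|_F\gtrsim1$. Since $X_i^2=gg^T+v_iv_i^T$ and $X_ib=b_ig$, (7) gives
$$\mathcal I(F_i)=g^TWg+W_{ii}+b_i^2\|AD^{-1/2}g\|^2\le2\zeta^2+\zeta^2+\zeta^2 .$$
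After normalizing the $F_i$, we may take $I_0\lesssim\zeta^2$. The left side of (16) is then $\gtrsim\sqrt m/\omega\asymp S/\omega\asymp\Lambda$. ■

*Remark 4.3:* Take $\check P=\hat P$ in Theorem 4.2. For each small $c$, some $Q\in\mathcal B_r(P)$ then satisfies $E_{\rm top}(Q)\gtrsim\Lambda E_{\rm eig}(Q,r)$. Moreover $E_{\rm eig}(Q,r)\le3c\Sigma$, which is eventually below the threshold in (14). So $\Lambda$ has the optimal order in Theorem 3.10, jointly in $\tau$ and $\omega$.

## V. Conclusion

We determined how much the white noise mechanism of [1] can favor accurate eigenvalue monitoring over topology identification after a single impulse. The largest advantage is of order $\omega^{-1}\log_2(4\omega\tau)$. It does not grow with the number of agents, and it is only logarithmic in the time constant unless the network has eigenvalues close to $-1$. Neither a sharper sensitivity bound nor a better eigenvalue estimator changes this limit. A larger separation would require leaving the present model, for example by correlating the noise or by giving different agents different noise levels.
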